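# Sparse Regression from Compressed Features: The Square Root of the Stable Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional covariates are often compressed by multiplying each of them by one common random matrix $\Phi\in\mathbb R^{m\times d}$. Kasiviswanathan and Rudelson (2018) studied sparse linear regression from such data through the matrix $X\Phi^\top\Phi$, where $X$ is the unseen design. We ask how small $m$ can be when both the law of $\Phi$ and the estimator may be chosen freely. For designs of spectral norm one and stable rank $r$, the known worst-case guarantees are nontrivial only for $m\gtrsim r$. We show that the threshold is about $\sqrt{rk\log r}$, where $k$ is the sparsity. More precisely, we determine the minimax prediction error up to absolute constants, at every noise level, for $2\le k\le(m+r)^{0.9}$. The rate does not depend on $d$. For $m\le r$ it is attained by a convex program, with no restricted eigenvalue (RE) assumption. The lower bound covers every oblivious linear sketch and every estimator, sparse or not. As an application, we also find the minimax rate under an RE condition on $X$. Such a condition speeds up convergence but does not move the threshold.

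## 1 Introduction

In many regression problems the covariate vectors are too long to be stored or transmitted in full. Consider the linear model
$$\mathbf y=X\theta^\star+\mathbf w,\tag{1}$$
where $X\in\mathbb R^{n\times d}$ is a fixed design with rows $\mathbf x_i^\top$, the vector $\theta^\star$ is $k$-sparse with $\|\theta^\star\|\le1$, and $\mathbf w\sim N(0,\sigma^2I_n)$. In the *compressed features* setting of Kasiviswanathan and Rudelson (2018), a server announces one random matrix $\Phi\in\mathbb R^{m\times d}$, and the $i$th device replies with $(\Phi\mathbf x_i,y_i)$. From $(\Phi,X\Phi^\top,\mathbf y)$ the server has to produce $\hat\theta\in\mathbb R^d$ with small prediction error $\|X\hat\theta-X\theta^\star\|^2$.

Normalize $\|X\|=1$, so that $r=\|X\|_F^2$ is the *stable rank* of $X$. Kasiviswanathan and Rudelson proved that $Z=X\Phi^\top\Phi$ satisfies the restricted eigenvalue (RE) condition with high probability when $\Phi$ is subgaussian and $k^2\log d\lesssim m\le r/2$. They then bounded the prediction error of the Lasso run on $(Z,\mathbf y)$. Without noise their bound is $O(k^{3/2}r/m)$. Since $m\le r/2$, this does not improve on the output $\hat\theta=0$, whose error is at most $1$. Least squares in the compressed space has error $O(r/m)$, which is also trivial in this range.

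This leaves a basic question: can anything be learned when $m$ is much smaller than the stable rank? We show that it can, and we find the best possible error.

**Informal Theorem** (see Theorem 2.1). *Let $m\le r$. The smallest worst-case prediction error achievable with $m$ compressed features, over all laws of $\Phi$ and all estimators, is of order*
$$\min\Big\{1,\ \frac{\sqrt{rk\log r}}{m}+\sigma\sqrt{\frac{rk\log r}{m}}\Big\}.$$
*It is attained in polynomial time.*

The reason lies in the matrix $Z$. For Gaussian $\Phi$ and $m\le r$, we show that as quadratic forms on sparse unit vectors,
$$Z^\top Z=X^\top X+\frac rm\,\Phi^\top\Phi+O\Big(\frac{\sqrt{rk\log d}}{m}\Big).$$
The middle term is the largest, and it accounts for the RE property of $Z$. It depends on $X$ only through the number $r$, so the server can subtract it. What remains is a good estimate of $X^\top X$ once $m$ is somewhat larger than $\sqrt r$.

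**Some Features of the Result.**

1. **No dependence on the dimension.** The rate is the same for all $n,d\gtrsim m+r$. Even the usual factor $\log d$ disappears if the Gaussian sketch is preceded by hashing.
2. **All sketch sizes.** Theorem 2.1 also covers $m>r$. In that range our optimal estimator searches over supports, and we do not know whether polynomial time suffices.
3. **All sketches and estimators.** The lower bound allows $\Phi$ to sample coordinates, to hash them, or to be arbitrarily ill-conditioned. The estimate may be dense and of any norm.

**Application to RE Designs.** One might hope that a well-conditioned design needs fewer features. Write the rate above as $\min\{1,\eta\}$. In Section 3 we show that an RE condition with parameter $\kappa$ changes it to $\min\{1,\eta,\eta^2/\kappa\}$. So $\eta\to0$ remains necessary for consistency, even when $X$ has bounded condition number.

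### 1.1 Related Work

**Regression with Compressed Features.** Maillard and Munos (2009) introduced least squares on the pair $(X\Phi^\top,\mathbf y)$. For a fixed design, Kabán (2014) proved the bound $O(r/m+\sigma^2m)$. Thanei et al. (2017) refined it, and Slawski (2018) replaced $r$ by a tail sum of the spectrum. These estimators lie in the row space of $\Phi$. No such estimator can succeed for $m\le r/2$: if $X=I_r$ and $\theta^\star$ is a random basis vector, its mean error is at least $1/2$. The closest work to ours is that of Kasiviswanathan and Rudelson (2018), from which we take the model and the matrix $Z$. We know of no earlier nontrivial worst-case guarantee for $m\ll r$, and of no earlier lower bound in this model for arbitrary estimators. Compressing the observations instead of the features is a different problem (Zhou et al., 2009; Mai et al., 2023).

**Bilinear Sketches.** It is known that removing the trace from $\Phi H\Phi^\top$ leaves an error governed by $\|H\|_F$. Needell et al. (2022) and Swartworth and Woodruff (2023) used this to test positivity and to estimate eigenvalues. Hopkins et al. (2022, Lemma 6.1) used it to preserve quadratic forms of traceless matrices at a fixed vector. Our Lemma 2.5 is a version of this principle that is uniform over sparse vectors. Dasarathy et al. (2015) recover suitably sparse covariance matrices from sketches with about $\sqrt d$ rows. We assume no sparsity of $X^\top X$.

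**Errors in Variables.** Our estimators are modeled on the corrected least squares of Loh and Wainwright (2012), and on corrected forms (Rosenbaum and Tsybakov, 2013; Belloni et al., 2017) of the Dantzig selector (Candès and Tao, 2007). The norm in our convex program was used by Chatterjee et al. (2014). Rudelson and Zhou (2017) treat measurement errors that are dependent across observations, and Hirshberg (2021) gives bounds without an RE condition. In Rudelson and Zhou's model the errors are independent of the design, and the correction is a multiple of the identity. Here the error $Z-X$ is built from $X$, and the correction is a multiple of the random matrix $\Phi^\top\Phi$.

Our lower bound plants a sparse linear dependence among Gaussian columns. Buhai et al. (2024) and Kelner et al. (2024) used planted near-dependencies to give evidence of computational hardness. Our bound is information-theoretic.

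### 1.2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf e_j$ for the standard basis vectors. The restriction of $\mathbf z$ to a set $J$ is $\mathbf z_J$, and $W_J=\{\mathbf z_J:\mathbf z\in W\}$ for a subspace $W$. Let $\Sigma_k$ be the set of $k$-sparse vectors of norm at most one, and put
$$K=\{\theta:\|\theta\|\le1,\ \|\theta\|_1\le\sqrt k\},\qquad \|\mathbf u\|_{(k)}=\max_{\mathbf z\in\Sigma_k}\langle\mathbf z,\mathbf u\rangle.$$
Thus $\|\mathbf u\|_{(k)}$ is the Euclidean norm of the $k$ entries of $\mathbf u$ of largest magnitude. We have $\Sigma_k\subset K\subset2\operatorname{conv}\Sigma_k$ (Plan and Vershynin, 2013, Lemma 3.1). The letters $C,c$, with or without indices, denote positive absolute constants, and $\lesssim,\asymp$ hide such constants. Appendix A lists the standard inequalities that we use.

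**Minimax Risk.** For an integer $r\ge1$, let
$$\mathcal X_r=\{X\in\mathbb R^{n\times d}:\|X\|\le1,\ \|X\|_F^2\le r\}.$$
Every design of stable rank at most $r$ lies in $\mathcal X_r$ after rescaling.

**Definition 1.** A *scheme* consists of a random matrix $\Phi\in\mathbb R^{m\times d}$, generated independently of $(X,\theta^\star,\mathbf w)$, and an estimator $\hat\theta\in\mathbb R^d$. The estimator is a measurable function of $X\Phi^\top$, $\mathbf y$, and the randomness of the scheme, including $\Phi$. The *minimax risk* of a class $\mathcal X$ in model (1) is
$$\mathcal R(\mathcal X)=\inf_{\text{schemes}}\ \sup_{X\in\mathcal X,\ \theta^\star\in\Sigma_k}\mathbb E\|X\hat\theta-X\theta^\star\|^2 .$$

## 2 Prediction Error from Stable Rank

Define
$$s=k\log(m+r),\qquad \eta=\frac{\sqrt{rs}}m+\sigma\sqrt{\frac{rs}m},\qquad \eta_0=\sigma^2k\log\Big(1+\frac{\sqrt r}{\sigma k}\Big),$$
with $\eta_0=0$ when $\sigma=0$. The term $\eta_0$ does not involve $m$ and is the ordinary cost of noise.

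**Theorem 2.1.** *Let $2\le k\le(m+r)^{0.9}$, $\sigma\ge0$, and $n,d\ge C(m+r)$. Then*
$$\mathcal R(\mathcal X_r)\asymp\min\Big\{1,\ \eta_0+\min\Big\{\frac rm,\ \eta\Big\}\Big\}.$$
*The upper bound holds for all $n$ and $d$. If $m\le r$, then $\mathcal R(\mathcal X_r)\asymp\min\{1,\eta\}$, and this rate is attained by a scheme whose estimator solves a convex program.*

**Remark 2.2.** The exponent $0.9$ can be replaced by any number below $1$, with a change of constants. In the usual statistical scaling, $\|X\|^2=n$, the noise has variance $\sigma_0^2$, and the loss is divided by $n$. This corresponds to $\sigma=\sigma_0/\sqrt n$. The term $\sqrt{rs}/m$ is therefore an error floor that more observations do not reduce.

**Corollary 2.3.** *Under the conditions of Theorem 2.1 with $\sigma=0$,*
$$\mathcal R(\mathcal X_r)\asymp\min\Big\{1,\ \frac{\sqrt{r\,\min\{r,\ k\log(m+r)\}}}{m}\Big\}.$$

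**Idea of the Proof of Theorem 2.1.** For the upper bound we subtract a multiple of $\Phi^\top\Phi$ from $Z^\top Z$. The corrected matrix need not be positive semidefinite, so the corrected least squares problem need not be convex. Its normal equations are still linear, and solving them approximately is a convex problem.

For the lower bound we take about $r$ Gaussian rows and replace one column by a sparse combination $-\mathbf v$ of the others. The sketch sees this dependence only as a weak correlation, which does not reveal $\mathbf v$. There are two obstacles. First, a sketch may read some coordinates almost exactly. A leverage score argument shows that these are a small fraction, and we give them to the estimator for free. Second, a dense estimate could fit the Gaussian rows without finding $\mathbf v$. We add rows that carry no information about $\mathbf v$, but that force every accurate estimate to determine it.

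### 2.1 Proof of the Upper Bound

#### 2.1.1 Concentration Preliminaries

In this subsection and the next, $X$ is an arbitrary $n\times d$ matrix, $k\le d$, and $\Phi$ has independent $N(0,1/m)$ entries. Put
$$H=X^\top X,\qquad Z=X\Phi^\top\Phi,\qquad \Xi=Z-X,\qquad \hat\tau=\|X\Phi^\top\|_F^2,$$
$$\hat H=Z^\top Z-\frac{\hat\tau}m\Phi^\top\Phi,\qquad R=\Xi^\top\Xi-\frac{\hat\tau}m\Phi^\top\Phi .$$
The server can compute $Z$ and $\hat H$, and
$$\hat H-H=X^\top\Xi+\Xi^\top X+R.\tag{2}$$
Fix $t$ with $k\log(ed/k)\le t\le m$, so that $k\le t$ and $\binom dk\le e^t$. Call an event *likely* if its probability is at least $1-e^{-3t}$.

**Lemma 2.4.** *Let $\mathcal V$ be a fixed union of at most $e^t$ subspaces of $\mathbb R^n$, each of dimension at most $k+1$. It is likely that*
$$\|\Xi^\top\mathbf a\|_{(k)}\le C\sqrt{t/m}\,\|X^\top\mathbf a\|\qquad\text{for all }\mathbf a\in\mathcal V.$$

*Proof.* We have $\Xi^\top\mathbf a=(\Phi^\top\Phi-I)X^\top\mathbf a$. For fixed unit vectors $\mathbf z$ and $\mathbf u$, the quantity $\mathbf z^\top(\Phi^\top\Phi-I)\mathbf u$ is an average of $m$ independent centered variables of bounded subexponential norm. By Bernstein's inequality and $t\le m$, its absolute value exceeds $C\sqrt{t/m}$ with probability at most $e^{-12t}$.

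Let $\mathbf z$ range over $1/4$-nets of the unit spheres of the spaces $\mathbb R^J$ with $|J|=k$. Let $\mathbf u$ range over such nets for the spaces $X^\top V$, where $V$ is one of the given subspaces. There are at most $e^{2t}9^{2k+1}\le e^{9t}$ pairs. A union bound and (A2) finish the proof. ∎

The next lemma contains the main cancellation. Each of the two terms defining $R$ can have size $\operatorname{tr}(H)/m$, but their difference is governed by $\|H\|_F/m$.

**Lemma 2.5.** *It is likely that*
$$|\mathbf z^\top R\,\mathbf z'|\le\frac Cm\big(\|H\|_F\sqrt t+\|H\|\,t\big)\qquad\text{for all }\mathbf z,\mathbf z'\in\Sigma_k.$$

*Proof.* Fix a unit vector $\mathbf z$ and let $\rho=\|\Phi\mathbf z\|$. Since $\Phi(I-\mathbf z\mathbf z^\top)$ is independent of $\Phi\mathbf z$,
$$\Phi^\top\Phi\mathbf z=\rho^2\mathbf z+\frac{\rho}{\sqrt m}\mathbf h,\qquad\text{where }\mathbf h\sim N(0,I-\mathbf z\mathbf z^\top).$$
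Hence
$$\mathbf z^\top R\,\mathbf z=(\rho^2-1)^2\|X\mathbf z\|^2+\frac{2\rho(\rho^2-1)}{\sqrt m}\langle H\mathbf z,\mathbf h\rangle+\frac{\rho^2}m\big(\mathbf h^\top H\mathbf h-\hat\tau\big).$$
Here $\mathbb E\,\mathbf h^\top H\mathbf h=\operatorname{tr}H-\mathbf z^\top H\mathbf z$ and $\mathbb E\,\hat\tau=\operatorname{tr}H$. By (A1), outside an event of probability $e^{-12t}$,
$$|\rho^2-1|\le C\sqrt{t/m},\qquad|\langle H\mathbf z,\mathbf h\rangle|\le C\|H\|\sqrt t,$$
$$|\mathbf h^\top H\mathbf h-\operatorname{tr}H|+|\hat\tau-\operatorname{tr}H|\le C\big(\|H\|_F\sqrt t+\|H\|t\big).$$
In particular $\rho\le C$, and the claimed bound holds for $\mathbf z^\top R\,\mathbf z$. Take a union bound over $1/4$-nets of the spheres of all $\mathbb R^{J\cup J'}$ with $|J|=|J'|=k$. These have at most $e^{2t}9^{2k}$ points in total. Then apply (A2) to the symmetric form $R$. ∎

#### 2.1.2 Bounds for a Gaussian Sketch

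We consider two estimators:
$$\theta^{\rm ls}\in\operatorname*{argmin}_{\theta\in\Sigma_k}\ \|\mathbf y-Z\theta\|^2-\frac{\hat\tau}m\|\Phi\theta\|^2,\qquad\quad
\theta^{\rm cvx}\in\operatorname*{argmin}_{\theta\in K}\ \|\hat H\theta-Z^\top\mathbf y\|_{(k)}.$$
The second is a convex program. Neither requires knowledge of $\sigma$ or of any norm of $X$. The next theorem allows a model error $\xi$, which will arise from hashing.

**Theorem 2.6.** *Let $\mathbf y=\mathbf f+\mathbf w$, where $\mathbf f=X\theta^\star+\xi$ with $\theta^\star\in\Sigma_k$ and $\xi\in\mathbb R^n$ fixed. Let $t\ge k\log(ed/k)$ and*
$$\psi_t=\frac{\|H\|_F\sqrt t}m+\sigma\|X\|_F\sqrt{\frac tm}.$$
*With probability at least $1-e^{-t}$,*
$$\|X\theta^{\rm ls}-\mathbf f\|^2\le3\|\xi\|^2+C\Big(\psi_t+\|X\|^2\frac tm+\sigma^2t\Big),\tag{3}$$
$$\|X\theta^{\rm cvx}-\mathbf f\|^2\le2\|\xi\|^2+C\Big(\psi_t+\|X\|^2\sqrt{\frac tm}+\sigma\|X\|\sqrt t+\|X\|\|\xi\|\Big).\tag{4}$$

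*Proof.* Both left sides are at most $2\|\xi\|^2+8\|X\|^2$, so we may assume $t\le m$. Let $\mathcal V$ be the union, over $|J|=k$, of the spaces $X\mathbb R^J+\mathbb R\mathbf f$. The following five events are likely:

- the conclusion of Lemma 2.4 for $\mathcal V$;
- the conclusion of Lemma 2.4 for the line $\mathbb R\mathbf w$, by conditioning on $\mathbf w$;
- the conclusion of Lemma 2.5;
- $|\langle\mathbf a,\mathbf w\rangle|\le C\sigma\sqrt t\,\|\mathbf a\|$ for all $\mathbf a\in\mathcal V$;
- $\|X^\top\mathbf w\|\le C\sigma(\|X\|_F+\|X\|\sqrt t)$.

The last two follow from (A1). We work on the intersection, whose probability is at least $1-5e^{-3t}\ge1-e^{-t}$. There
$$\|\Xi^\top\mathbf w\|_{(k)}\le C\big(\psi_t+\sigma\|X\|\,t/\sqrt m\big).\tag{5}$$

*Proof of (3).* For $\theta\in\Sigma_k$ put $\mathbf a_\theta=X\theta-\mathbf f\in\mathcal V$. The objective defining $\theta^{\rm ls}$ equals
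$$\|\mathbf w\|^2+\|\mathbf a_\theta\|^2+2\langle\mathbf a_\theta,\Xi\theta-\mathbf w\rangle+\theta^\top R\,\theta-2\langle\mathbf w,\Xi\theta\rangle .$$
The third term has absolute value at most
$$C\|\mathbf a_\theta\|\big(\|X\|\sqrt{t/m}+\sigma\sqrt t\big)\le\tfrac12\|\mathbf a_\theta\|^2+C'\big(\|X\|^2t/m+\sigma^2t\big).$$
By Lemma 2.5, (5), and $2\sigma\|X\|t/\sqrt m\le\sigma^2t+\|X\|^2t/m$, the last two terms are bounded in absolute value by a constant times the bracket in (3). Comparing the objective at $\theta^{\rm ls}$ and at $\theta^\star$, where $\mathbf a_{\theta^\star}=-\xi$, gives (3).

*Proof of (4).* Let $\mu$ be a sufficiently large constant multiple of the bracket in (4). We claim that
$$\max_{\mathbf z,\mathbf z'\in\Sigma_k}|\mathbf z^\top(\hat H-H)\mathbf z'|\le\mu,\qquad\|\hat H\theta^\star-Z^\top\mathbf y\|_{(k)}\le\mu.\tag{6}$$
The first inequality follows from (2) and the two lemmas. For the second, write
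$$\hat H\theta^\star-Z^\top\mathbf y=(\hat H-H)\theta^\star-X^\top\xi-X^\top\mathbf w-\Xi^\top\mathbf f-\Xi^\top\mathbf w.$$
The first and last terms have already been bounded. The norms $\|\cdot\|_{(k)}$ of the middle three are at most $\|X\|\|\xi\|$, $C\sigma\|X\|\sqrt t$, and $C\sqrt{t/m}\,\|X\|(\|X\|+\|\xi\|)$, respectively. This proves (6).

Let $\Delta=\theta^{\rm cvx}-\theta^\star\in2K\subset4\operatorname{conv}\Sigma_k$. By optimality and (6), $\|\hat H\Delta\|_{(k)}\le2\mu$. Therefore
$$\|X\Delta\|^2=\Delta^\top\hat H\Delta-\Delta^\top(\hat H-H)\Delta\le8\mu+16\mu,$$
which gives (4). ∎

#### 2.1.3 Finishing the Upper Bound: Hashing

Now let $X\in\mathcal X_r$ and consider model (1). Let $S$ be a $p\times d$ matrix whose columns are independent, uniformly random, signed basis vectors (Charikar et al., 2002). For fixed vectors $\mathbf a,\mathbf b$, the variable $\mathbf a^\top(S^\top S-I)\mathbf b$ has mean zero and second moment
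$$\frac1p\sum_{i\ne j}\big(a_i^2b_j^2+a_ib_ia_jb_j\big)\le\frac2p\|\mathbf a\|^2\|\mathbf b\|^2.\tag{7}$$
Put
$$X'=XS^\top,\quad\theta'=\frac{S\theta^\star}{\max\{1,\|S\theta^\star\|\}},\quad\xi=X\theta^\star-X'\theta',\quad\zeta=\|X'X'^\top-XX^\top\|_F.$$
The vector $\theta'$ is $k$-sparse and has norm at most one. Also
$$\|\xi\|\le\|X(S^\top S-I)\theta^\star\|+\big|\|S\theta^\star\|^2-\|\theta^\star\|^2\big|.$$
Applying (7) to $\theta^\star$ and the rows of $X$ gives
$$\mathbb E\|\xi\|^2\le 8r/p,\qquad\mathbb E\,\zeta^2\le2r^2/p,\qquad\mathbb E\|X'\|_F^2\le r.\tag{8}$$
Moreover, $\|X'\|^2\le1+\zeta$ and $\|X'^\top X'\|_F\le\sqrt r+\zeta$. Given an estimate $\hat\theta'\in\mathbb R^p$ for the design $X'$, we output $\hat\theta=S^\top\hat\theta'$, so that $X\hat\theta=X'\hat\theta'$.

**Hashing followed by a Gaussian sketch.** Take $p=(m+r)^3$ and $\Phi=\Phi'S$, where $\Phi'\in\mathbb R^{m\times p}$ has independent $N(0,1/m)$ entries. Then $X\Phi^\top=X'\Phi'^\top$, and
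$$k\log(ep/k)\le4s,\qquad\mathbb E\|\xi\|^2\le8/m^2,\qquad\mathbb E\,\zeta^2\le2.$$
Condition on $S$ and apply Theorem 2.6 to $X'$. Its bounds grow at most linearly in $t$, so we may integrate the tails over $t\ge4s$. Averaging over $S$ by (8) and Cauchy–Schwarz, the two estimators have risk at most
$$C(\eta+s/m+\sigma^2s)\qquad\text{and}\qquad C\min\{1,\ \eta+\sqrt{s/m}+\sigma\sqrt s\},$$
respectively. The bound by a constant in the second expression uses $\|\theta^{\rm cvx}\|\le1$.

If $m\le r$, the second expression is at most $C\min\{1,\eta\}$, which is the claimed bound for the convex program. The program has $p$ variables, and solving it to additive accuracy $1/m$ is enough.

If $\eta\le r/m$, then $s\le r$ and $\sigma^2s\le r/m$. Hence $s/m\le\eta$ and $\sigma^2s\le\eta$, and the first expression is at most $C\eta$.

**Hashing alone.** The output $0$ has risk at most $1$. So it remains to prove $\mathcal R(\mathcal X_r)\lesssim r/m+\eta_0$ when $\eta_0\le1$. Let
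$$\ell(x)=k\log(1+x/k),\qquad p_0=r/\eta_0\in(0,\infty].$$
If $\sigma>0$ and $u=\sqrt r/(\sigma k)$, then $p_0/k=u^2/\log(1+u)\in[u,u+u^2]$. Thus, for every $\sigma>0$,
$$\eta_0\le\sigma^2\ell(p_0)\le2\eta_0.\tag{9}$$
Take $p=\min\{m,\lfloor p_0\rfloor\}\ge1$ and $\Phi=S$, padded with zero rows. Now $X'$ is observed, and we run least squares over $\Sigma_{k'}\subset\mathbb R^p$, where $k'=\min\{k,p\}$. The proof of (3) with $\Xi=0$ and $R=0$ bounds the loss by $3\|\xi\|^2+C\sigma^2t$ with probability at least $1-e^{-t}$, for every $t\ge k'\log(ep/k')$. Since $k'\log(ep/k')\lesssim\ell(p)$, the risk is at most
$$C\big(r/p+\sigma^2\ell(p)\big)\lesssim r/m+\eta_0.$$
This completes the proof of the upper bound. ∎

### 2.2 Proof of the Lower Bound

Fix a sufficiently large absolute constant $C_0$, and set
$$q=k-1,\qquad L=\lceil C_0(m+r)/q\rceil,\qquad D=qL.$$
Then $C_0(m+r)\le D\le2C_0(m+r)$ and $L\ge C_0(m+r)^{0.1}$. In particular $q\log L\ge s/20$. The main step is the following proposition. Its parameter $\delta$ and its last assertion are needed only in Section 3.

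**Proposition 2.7.** *There is an absolute constant $c_1>0$ with the following property. Let $0<\epsilon\le r/D$ and $0<\delta\le1$ satisfy $\epsilon\delta\le c_1\eta$. Then there is a random pair $(X,\theta^\star)$, where $X$ has $3D$ columns and at most $13D$ rows and $\theta^\star\in\Sigma_k$, such that for every fixed $\Phi\in\mathbb R^{m\times3D}$ and every estimator $\hat\theta=\hat\theta(X\Phi^\top,\mathbf y)$, with probability at least $1/2$,*
$$\|X\|\le1,\qquad\|X\|_F^2\le r/2,\qquad\|X\hat\theta-X\theta^\star\|^2\ge c_1\epsilon\delta^2.$$
*If $m\le r$, then also $X^\top X\succeq c_1\epsilon I$ on the same event.*

#### 2.2.1 Hidden Coordinates

Split $\{1,\dots,3D\}$ uniformly at random into sets $A_1,\dots,A_q$ of size $L$ and sets $B,F$ of size $D$. Put $A=\bigcup_iA_i$. Given this partition, choose indices $j_0\in B$ and $j_i\in A_i$, and signs $\varsigma_i$, all uniformly and independently. Let
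$$\mathbf v=\frac1{\sqrt q}\sum_{i=1}^q\varsigma_i\mathbf e_{j_i},\qquad\mathbf e=\mathbf e_{j_0}.$$
Two possible values of $\mathbf v$ at distance at most $1/2$ share at least $7q/8$ of their indices. Hence, given the partition,
$$\sup_{\mathbf u}\Pr\big[\|\mathbf u-\mathbf v\|\le1/4\big]\le2^qL^{-7q/8}\le L^{-q/2}.\tag{10}$$

Let $\lambda=\sqrt{\epsilon D/r}\le1$. Let $\Lambda$ be the diagonal matrix with entries $\lambda$ on $A\cup B$ and $1$ on $F$. The columns indexed by $F$ serve only to mask the others. Fix $\Phi$, let $W$ be its row space, and let $P$ be the orthogonal projection onto $U=\Lambda W$.

Put $\gamma=2000\,m/D\le1/64$. Call an index $j\notin F$ *hidden* if
$$z_j^2\le\gamma\|\mathbf z_F\|^2\quad\text{for all }\mathbf z\in W,$$
and *exposed* otherwise. For hidden $j$, every $\mathbf z\in W$ satisfies $(\Lambda\mathbf z)_j^2\le\lambda^2\gamma\|\Lambda\mathbf z\|^2$, so
$$\|P\mathbf e_j\|^2\le\lambda^2\gamma=2000\,\epsilon m/r.\tag{11}$$

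**Lemma 2.8.** *Each of $j_0,\dots,j_q$ is exposed with probability at most $10^{-3}$.*

*Proof.* Let $j$ be one of these indices and $T=F\cup\{j\}$. Given $F$, the index $j$ is uniform outside $F$. Consequently, given $T$, it is uniform in $T$. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto $W_T$. Its trace is at most $m$, so $\mathbb E\,\Pi_{jj}\le m/D$. If $j$ is exposed, then $\Pi_{jj}>\gamma/(1+\gamma)\ge\gamma/2$. Markov's inequality gives the claim. ∎

The next lemma shows that $\mathbf v$ cannot be estimated from a weak correlation seen through $P$.

**Lemma 2.9.** *Let $\omega$ be a random variable that determines the partition and, given the partition, is independent of $\mathbf v$. Suppose that, given $(\omega,\mathbf v)$, the sample $Y$ consists of $N$ independent centered Gaussian vectors in $U$ or in $U\oplus\mathbb R$, with covariance*
$$\Gamma(\mathbf v)=\Gamma_0+\mathbf a(P\mathbf v)^\top+(P\mathbf v)\mathbf a^\top,$$
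*where $\Gamma_0$ and $\mathbf a$ are determined by $\omega$. Let $b\le1/8$, and let $\Omega$ be an event determined by $\omega$ on which $\|\Gamma_0-I\|\le1/4$ and $\|\mathbf a\|\le b$. If $Nb^2\lambda^2\gamma\le10^{-4}s$, then every $\hat{\mathbf v}=\hat{\mathbf v}(\omega,Y)$ satisfies*
$$\Pr\big[\Omega\text{ and }\|\hat{\mathbf v}-\mathbf v\|\le1/4\big]\le0.1 .$$

*Proof.* Split $\mathbf v=\mathbf v^{\rm ex}+\mathbf v^{\rm hid}$ into its exposed and hidden coordinates, and condition on $\omega\in\Omega$. Both $\Gamma(\mathbf v)$ and $\Gamma(\mathbf v^{\rm ex})$ have spectrum in $[1/2,3/2]$. Their difference has Frobenius norm at most $2b\|P\mathbf v^{\rm hid}\|$. By (A4), the Kullback–Leibler divergence between the corresponding laws of $Y$ is at most $8Nb^2\|P\mathbf v^{\rm hid}\|^2$. Averaging over the signs and using (11), we get $\mathbb E\|P\mathbf v^{\rm hid}\|^2\le\lambda^2\gamma$. Therefore the mutual information satisfies
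$$\mathrm I(\mathbf v;Y)\le\operatorname{Ent}(\mathbf v^{\rm ex})+\mathrm I(\mathbf v;Y\mid\mathbf v^{\rm ex})\le\operatorname{Ent}(\mathbf v^{\rm ex})+8Nb^2\lambda^2\gamma,$$
where $\operatorname{Ent}$ denotes Shannon entropy. The last term is at most $0.016\,q\log L$.

To describe $\mathbf v^{\rm ex}$, it suffices to say which of $j_1,\dots,j_q$ are exposed and to give their positions and signs. By Lemma 2.8, the average of $\operatorname{Ent}(\mathbf v^{\rm ex})$ over all $\omega$ is at most $q\log2+10^{-3}q\log(2L)$. Apply Fano's inequality (A5) with (10) for each $\omega\in\Omega$, and integrate. The probability in question is at most
$$\frac{(q+1)\log2+10^{-3}q\log(2L)+0.016\,q\log L}{(q/2)\log L},$$
which is below $0.1$ when $C_0$ is large. ∎

#### 2.2.2 Two Hard Ensembles

*Proof of Proposition 2.7.* Let $G$ be an $N\times3D$ standard Gaussian matrix, independent of everything above, where $r\le N\le12D$ will be chosen below. By (A3), with probability at least $1-2e^{-D/2}$,
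$$\|G\|\le7\sqrt D,\qquad\text{and}\qquad G^\top G\succeq\frac N{25}I\ \text{ if }N=12D.\tag{12}$$

**Case 1: $\sigma^2\ge1/m$.** Here $\eta\le2\sigma\sqrt{rs/m}$. Take $N=12D$ and
$$X=\frac1{20}\sqrt{\frac r{DN}}\;G\Lambda,\qquad\theta^\star=\delta\mathbf v.$$
On the event (12) we have $\|X\|\le1$, $\|X\|_F^2\le N\|X\|^2\le r/2$, and $X^\top X\succeq10^{-4}\epsilon I$.

Let $\mathbf g_i$ be the rows of $G$. Then $y_i=\nu\langle\mathbf g_i,\mathbf v\rangle+w_i$ with $\nu^2=\epsilon\delta^2/(400N)$. Let $\omega$ be the partition, and let $Y$ consist of the vectors
$$\big(P\mathbf g_i,\ y_i/\sqrt{\nu^2+\sigma^2}\big)\in U\oplus\mathbb R.$$
Since $\Lambda\Phi^\top=P\Lambda\Phi^\top$, the data are a function of $(\omega,Y)$. These vectors have covariance of the form in Lemma 2.9, with $\Gamma_0=I$ and with $\mathbf a$ directed along the last coordinate. Its length is at most $b=\nu/\sigma$, and $b^2\le m/(400N)\le1/64$. Moreover,
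$$Nb^2\lambda^2\gamma=\frac{5\epsilon^2\delta^2m}{\sigma^2r}\le20c_1^2s.$$
For small $c_1$, Lemma 2.9 applies to $\hat{\mathbf v}=\hat\theta/\delta$, with $\Omega$ the whole space. So $\|\hat\theta-\theta^\star\|>\delta/4$ with probability at least $0.9$. Together with (12), this proves the proposition in this case.

**Case 2: $\sigma^2<1/m$.** Here $\eta\le2\sqrt{rs}/m$. Take $N=12D$ if $m\le r$, and $N=r$ otherwise. Either way $N\le24C_0r$. Define
$$\theta^\star=\frac{\mathbf e+\delta\mathbf v}2,\qquad M=I-2\theta^\star\mathbf e^\top,\qquad
X=\frac1{20}\begin{pmatrix}\sqrt{r/(DN)}\;GM\Lambda\\[2pt] \sqrt\epsilon\,I_B\end{pmatrix},$$
where $I_B$ is the $D\times3D$ matrix of the map $\mathbf z\mapsto\mathbf z_B$. Then $\theta^\star\in\Sigma_k$, and
$$M\theta^\star=0,\qquad\|M\|\le2,\qquad M\Lambda=\Lambda M,\qquad\mathbf z=M\mathbf z+2z_{j_0}\theta^\star\ \text{ for all }\mathbf z.\tag{13}$$
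On the event (12), the upper block in the parentheses has norm at most $14\sqrt{r/N}$ and rank at most $N$. Hence $\|X\|^2\le197/400$ and $\|X\|_F^2\le197r/400$. If $N=12D$, then also, by (13),
$$\|X\mathbf z\|^2\ge c\epsilon\big(\|M\mathbf z\|^2+z_{j_0}^2\big)\ge c'\epsilon\|\mathbf z\|^2.$$
We bound the loss in three steps.

**Step 1.** *The data do not reveal $\mathbf v$.* Let $\omega$ consist of the partition, $j_0$, and $\mathbf w$. The upper block of $X\theta^\star$ vanishes, and the lower block depends only on $B$ and $j_0$. So $\omega$ determines $\mathbf y$, and it also determines the lower block of $X\Phi^\top$. The upper block of $X\Phi^\top$ is a function of $\omega$ and $Y=GMP$. We have
$$M^\top M=I-(1-\delta^2)\mathbf e\mathbf e^\top-\delta(\mathbf e\mathbf v^\top+\mathbf v\mathbf e^\top).$$
Thus the rows of $Y$, viewed in $U$, have covariance of the form in Lemma 2.9, with
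$$\Gamma_0=I-(1-\delta^2)(P\mathbf e)(P\mathbf e)^\top,\qquad\mathbf a=-\delta P\mathbf e.$$
Let $\Omega$ be the event that $j_0$ is hidden. By (11), on $\Omega$ we have $\|\Gamma_0-I\|\le1/64$, and we may take $b^2=\delta^2\lambda^2\gamma\le1/64$. Then
$$Nb^2\lambda^2\gamma\le C\epsilon^2\delta^2m^2/r\le4Cc_1^2s.$$
For small $c_1$, Lemmas 2.8 and 2.9 show that every function of $(\omega,Y)$ is within $1/4$ of $\mathbf v$ with probability at most $0.101$.

**Step 2.** *With probability at least $0.9$,*
$$\|X\hat\theta-X\theta^\star\|^2\ge c\epsilon\Big(\operatorname{dist}(\hat\theta,\,W+\mathbb R\theta^\star)^2+\|(\hat\theta-\theta^\star)_B\|^2\Big).\tag{14}$$
The lower block of $X$ supplies the second term. For the first, let $Q$ be the orthogonal projection onto $MU$, and condition on $(\omega,\mathbf v,GQ)$. This fixes $Y$, and hence $\hat\theta$, while the law of $G(I-Q)$ is unaffected by $GQ$. So $GM\Lambda(\hat\theta-\theta^\star)=GM\Lambda\hat\theta$ is conditionally Gaussian with covariance $\rho^2I_N$, where, by (13),
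$$\rho=\min_{\mathbf z\in W}\|M\Lambda(\hat\theta-\mathbf z)\|\ge\lambda\min_{\mathbf z\in W}\|M(\hat\theta-\mathbf z)\|\ge\lambda\operatorname{dist}(\hat\theta,\,W+\mathbb R\theta^\star).$$
By (A3), its squared norm is at least $N\rho^2/300$ with probability at least $0.9$. Since $\lambda^2r/D=\epsilon$, this gives (14).

**Step 3.** *An accurate estimate reveals $\mathbf v$.* Let $P_A$ and $P_B$ be the orthogonal projections of $\mathbb R^A$ and $\mathbb R^B$ onto $W_A$ and $W_B$. Both have rank at most $m$. Given the partition, the second moment matrices of $\mathbf v\in\mathbb R^A$ and $\mathbf e\in\mathbb R^B$ equal $I/D$. By Markov's inequality, with probability at least $1-200m/D$,
$$\|P_A\mathbf v\|\le0.1,\qquad\|P_B\mathbf e\|\le0.1.\tag{15}$$
Assume (15), and suppose that both distances on the right of (14) are at most $\delta/100$. Write
$$\hat\theta=\beta\theta^\star+\mathbf z+\mathbf u,\qquad\beta\in\mathbb R,\quad\mathbf z\in W,\quad\|\mathbf u\|\le\delta/100.$$
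Restricting $\hat\theta-\theta^\star$ to $B$ and applying $I-P_B$ removes $\mathbf z$. This gives $0.45\,|\beta-1|\le\delta/50$, so $|\beta-1|\le0.05$. Restricting $\hat\theta$ to $A$ in the same way gives
$$\hat{\mathbf v}:=\frac2\delta(I-P_A)\hat\theta_A=\beta(I-P_A)\mathbf v+\frac2\delta(I-P_A)\mathbf u_A.$$
Hence $\|\hat{\mathbf v}-\mathbf v\|\le0.05+0.1+0.02<1/4$. But $\hat{\mathbf v}$ is a function of $(\omega,Y)$, so by Step 1 this has probability at most $0.101$.

Altogether, outside an event of probability at most $2e^{-D/2}+0.1+200m/D+0.101<1/2$, both (12) and (14) hold and one of the distances in (14) exceeds $\delta/100$. The loss is then at least $c\epsilon\delta^2$. ∎

#### 2.2.3 Finishing the Proof of Theorem 2.1

Apply Proposition 2.7 with $\epsilon=\min\{r/D,c_1\eta\}$ and $\delta=1$, and pad $X$ with zeros to size $n\times d$. Given any scheme, condition on its randomness and on the noise in the added rows. Only the first $3D$ columns of $\Phi$ and the first $3D$ coordinates of $\hat\theta$ matter. The law of $(X,\theta^\star)$ does not depend on $\Phi$. So with probability at least $1/2$, the design lies in $\mathcal X_r$ and the loss is at least $c_1\epsilon$. It follows that
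$$\mathcal R(\mathcal X_r)\ge c_1\epsilon/2\gtrsim\min\{1,\ r/m,\ \eta\}.\tag{16}$$

It remains to account for $\eta_0$, and we may assume $\sigma>0$. Recall that $p_0=r/\eta_0$. Suppose first that $p_0\ge m$, so that $\eta_0\le r/m$. Since $\ell(x)/x$ is decreasing, (9) also gives
$$\eta_0^2\le\sigma^2r\,\ell(p_0)/p_0\le\sigma^2r\,\ell(m)/m\le\eta^2.$$
In this case (16) is already the required bound.

If $p_0<m$, put $\epsilon=\min\{1,\eta_0\}$ and $p=\lfloor r/\epsilon\rfloor$, so that $p_0/2\le p\le m+r$. Take $X=\sqrt\epsilon\,I_p$, padded with zeros. Even when $X$ is known, (A6) bounds the risk below by $c\min\{\epsilon,\sigma^2\ell(p)\}$. By concavity of $\ell$ and (9), this is at least $c\epsilon/2$. Combined with (16), this proves the lower bound. For $m\le r$, (16) reads $\mathcal R(\mathcal X_r)\gtrsim\min\{1,\eta\}$, which matches the risk of the convex program. ∎

## 3 Application to Designs with a Restricted Eigenvalue

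Following Bickel et al. (2009), say that $X$ satisfies the RE condition with parameter $\kappa>0$ if $\|X\mathbf z\|^2\ge\kappa\|\mathbf z\|^2$ whenever $\|\mathbf z_{J^c}\|_1\le3\|\mathbf z_J\|_1$ for some $J$ with $|J|=k$. Let $\mathcal X_{r,\kappa}$ be the set of such designs in $\mathcal X_r$. Testing on basis vectors shows that this class is empty unless $\kappa\le\min\{1,r/d\}$.

**Theorem 3.1.** *Let $m\le r$, $2\le k\le(m+r)^{0.9}$, $k\le d$, and $0<\kappa\le\min\{1,r/d\}$. Then*
$$\mathcal R(\mathcal X_{r,\kappa})\lesssim\min\{1,\ \eta,\ \eta^2/\kappa\},$$
*and this bound is attained by convex programming. The reverse inequality holds if $d\ge Cr$, $n\ge5d$, and $\kappa\le cr/d$, even over the smaller class of designs in $\mathcal X_r$ with $X^\top X\succeq\kappa I$.*

*Proof. Upper bound.* By Theorem 2.1 we may assume $\kappa\ge\eta$. Since $\eta\ge1/m$, we have $d\le rm$, and so $k\log(ed/k)\le3s$. If $3s>m$, then $\eta^2\ge1/3$ and the output $0$ suffices.

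Otherwise, use a Gaussian $\Phi$ without hashing, and take $t=3s$ and $\xi=0$. With probability at least $1-e^{-3s}$, the inequalities (6) hold with $\mu=C_1\eta$. Let $\hat\theta$ minimize $\|\theta\|_1$ over
$$\{\theta\in K:\|\hat H\theta-Z^\top\mathbf y\|_{(k)}\le\mu\},$$
and let $\hat\theta=0$ if this set is empty. Under (6), $\theta^\star$ is feasible. Hence $\Delta=\hat\theta-\theta^\star$ satisfies $\|\Delta_{J^c}\|_1\le\|\Delta_J\|_1$ for a set $J$ of size $k$ containing the support of $\theta^\star$. So $\|\Delta\|_1\le2\sqrt k\|\Delta\|$, and $\Delta\in4\|\Delta\|\operatorname{conv}\Sigma_k$. Arguing as for (4), and using $\|\Delta\|\le2$ and the RE condition,
$$\|X\Delta\|^2\le8\mu\|\Delta\|+16\mu\|\Delta\|^2\le40\mu\|\Delta\|\le40\mu\|X\Delta\|/\sqrt\kappa.$$
Thus $\|X\Delta\|^2\lesssim\eta^2/\kappa$. When (6) fails, the loss is at most $4$. This contributes at most $4e^{-3s}\le4/m^2\le4\eta^2/\kappa$ to the risk.

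*Lower bound.* For suitable $C$ and $c$, the assumptions give $d\ge3D$, $\kappa/c_1\le r/D$, and $\kappa d\le r/2$. Apply Proposition 2.7 with
$$\epsilon=\max\big\{\kappa/c_1,\ \min\{r/D,\ c_1\eta\}\big\},\qquad\delta=\min\{1,\ c_1\eta/\epsilon\}.$$
Replace $X$ by the block diagonal matrix $X\oplus\sqrt\kappa\,I_{d-3D}$, which has at most $5d$ rows, and pad it with zero rows. Given $\Phi$ and the added noise, the data from the new rows are fixed, and the new block can only increase the loss. On the event of the proposition, the new design lies in $\mathcal X_r$ and its Gram matrix dominates $\kappa I$. As in Section 2.2.3, the risk is at least a constant times
$$\epsilon\delta^2=\min\{\epsilon,\ c_1^2\eta^2/\epsilon\}\gtrsim\min\{1,\ \eta,\ \eta^2/\kappa\}.\qquad∎$$

**Remark 3.2.** When $\kappa\ge\eta$ and $3s\le m$, the proof also gives $\|\hat\theta-\theta^\star\|\lesssim\eta/\kappa$ with probability at least $1-e^{-3s}$. So for a well-conditioned design, the parameter itself can be estimated from far fewer compressed features than the stable rank.

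## A Additional Preliminaries

For (A1), (A2), and the first part of (A3), see Rudelson and Vershynin (2013) and Vershynin (2010).

**(A1) Concentration.** Let $\mathbf g$ be a standard Gaussian vector, $T$ a fixed matrix (square in the first inequality), and $u\ge1$. Each of the inequalities
$$|\mathbf g^\top T\mathbf g-\operatorname{tr}T|\le C\big(\|T\|_F\sqrt u+\|T\|u\big),\qquad\|T\mathbf g\|\le\|T\|_F+\|T\|\sqrt{2u}$$
holds with probability at least $1-e^{-u}$. Bernstein's inequality states that, with the same probability, an average of $m$ independent centered variables of bounded subexponential norm has absolute value at most $C(\sqrt{u/m}+u/m)$.

**(A2) Nets.** The unit sphere of an $l$-dimensional space has a $1/4$-net with at most $9^l$ points. The norm of a bilinear form is at most twice its largest absolute value on a product of two such nets. For a symmetric form it suffices to use the pairs $(\mathbf z,\mathbf z)$ from one net.

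**(A3) Gaussian Matrices and Small Balls.** For an $N\times l$ standard Gaussian matrix $G$, with probability at least $1-2e^{-u^2/2}$, all unit vectors $\mathbf z$ satisfy $\big|\|G\mathbf z\|-\sqrt N\big|\le\sqrt l+u$. If $\mathbf g$ is standard Gaussian in $\mathbb R^N$ and $\mathbf a$ is fixed, then Anderson's inequality and the Chernoff bound give
$$\Pr\big[\|\mathbf a+\mathbf g\|^2\le N/300\big]\le\Pr\big[\|\mathbf g\|^2\le N/300\big]\le(e/300)^{N/2}<0.1 .$$

**(A4) Gaussian Divergence.** If $\Gamma$ and $\Gamma'$ have spectrum in $[1/2,3/2]$, then
$$\mathrm{KL}\big(N(0,\Gamma)\,\|\,N(0,\Gamma')\big)\le2\|\Gamma-\Gamma'\|_F^2.$$
Indeed, the divergence equals $\frac12\sum_i(x_i-\log(1+x_i))$, where the $x_i\ge-2/3$ are the eigenvalues of $\Gamma'^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}$. In this range $x-\log(1+x)\le x^2$.

**(A5) Fano's Inequality.** If $\sup_{\mathbf u}\Pr[\|\mathbf u-\mathbf v\|\le1/4]\le\pi<1$, then every estimator $\hat{\mathbf v}(Y)$ satisfies
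$$\Pr\big[\|\hat{\mathbf v}-\mathbf v\|\le1/4\big]\le\frac{\mathrm I(\mathbf v;Y)+\log2}{\log(1/\pi)}.$$
This is the data processing inequality for this event, applied to the joint law of $(\mathbf v,Y)$ and the product of its marginals. We also use that $\mathrm I(\mathbf v;Y)$ is at most the mean divergence of the law of $Y$ given $\mathbf v$ from any fixed law.

**(A6) The Sparse Sequence Model.** From an observation of $N(\theta,\nu^2I_p)$, the minimax squared error over $\theta\in\Sigma_k$ is at least $c\min\{1,\nu^2\ell(p)\}$, where $\ell(p)=k\log(1+p/k)$.

We recall the argument for this classical bound. Let $q=\min\{k,p\}$ and $L=\lfloor p/q\rfloor$. If $L$ exceeds a large constant, take $\theta=\rho\mathbf v$, with $\mathbf v$ as in Section 2.2.1 on $q$ fixed blocks of size $L$, and $\rho^2=\min\{1,\nu^2q\log L/10\}$. The mutual information is at most $\rho^2/(2\nu^2)$, so (10) and (A5) give risk at least $c\rho^2$. Otherwise $\ell(p)\le p\le Cq$. Then give $q$ coordinates independent uniform values $\pm\min\{\nu,q^{-1/2}\}$. Each sign is missed with probability bounded away from zero, so the risk is at least $c\min\{1,\nu^2q\}$.
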